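# Does Privacy Amplification by Iteration Survive Momentum?

Claude

*Autonomous unpublished manuscript*

**Abstract.** On smooth convex losses, noisy gradient descent is more private when only its last iterate is released. This paper determines when the same holds with momentum. To every linear first-order method with constant coefficients we attach an explicit gain $\Gamma$. If $\Gamma\le1$, privacy is amplified by iteration. If $\Gamma>1$, the last iterate can leak a constant fraction of the composition bound, even on strongly convex losses. For heavy ball with step size $\eta$ and momentum $\gamma$ on $M$-smooth convex losses, amplification holds exactly when $\eta M\le 2(1-\gamma)^2/(1+\gamma)$. Moreover, no method in this class is both accelerated and amplifying.

## I. Introduction

Private models are usually trained by adding Gaussian noise to gradients [2]. The standard analysis composes the privacy losses of all steps, as if every iterate were published. Often only the last one is. For smooth convex losses this helps: later noise hides earlier records [3], and under strong convexity the privacy loss stops growing [4]–[7].

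These theorems concern gradient descent, whose update is nonexpansive. Practical training commonly uses momentum, which lacks this property, and private momentum methods are analysed by composition [11]. Altschuler and Talwar [6] ask about last-iterate guarantees when past iterates influence later updates, naming adaptive step sizes. Momentum is the most basic such dependence, and we know of no result that decides when it permits amplification.

Our starting point is an idea of Heller and Fetaya [1]. In a regression problem with a distant optimum, Langevin dynamics moves a narrow Gaussian along a long path. One record makes this Gaussian lag by more than its width, although the destination is private. We use the idea twice: a narrow travelling Gaussian serves as a clock that a convex loss can read, and momentum can keep a lag from fading.

**Our Contributions:**

- We give a necessary and sufficient condition for amplification by iteration. It covers heavy ball, Nesterov's method with constant momentum, and linear methods with any finite memory.
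- When the condition fails, the last iterate simulates a noisy release of every batch sum, under any schedule of fixed-size batches. For two-step methods, unbounded leakage already occurs in two-dimensional regularized regression.
- An amplifying method is, for large condition numbers, at most about four times faster than gradient descent, even on quadratics.

## II. Related Work

Amplification by iteration is due to Feldman et al. [3]. Geometric forgetting under strong convexity appears in [8], and multi-epoch bounds in [4]–[7]. References [9], [10] weaken convexity or smoothness, but keep the momentum-free update. The closest positive result is that of Altschuler and Chewi [12], who apply the technique to underdamped Langevin sampling at high friction. Our upper bound borrows the noise-shifting argument of this literature and extends it to the exact boundary.

Annamalai [13] shows that the last iterate can leak as much as the whole run, using a non-convex loss. Our losses are smooth and strongly convex. Attia and Koren [14] prove that noiseless Nesterov acceleration is exponentially unstable, by placing varying curvature along its trajectory. Our clock is related to their device. Instability alone does not bound privacy from below, since it amplifies the noise too.

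The condition $\Gamma\le1$ is the small-gain, or circle, criterion of control theory [15], used to prove convergence of optimizers in [16], [17]. Destabilizing a system with a complex gain is standard in the theory of stability radii [18]. Our slit-plane argument in Corollary V.2 follows the gain-margin method of [19]. What is new is that this criterion characterizes last-iterate privacy.

## III. Background

### A. Differential Privacy

We measure privacy by the Rényi divergence $\mathrm D_\alpha$, $\alpha>1$, between outputs on datasets that differ in one record. We use the following facts [20], [21].

- $\mathrm D_\alpha$ does not increase under post-processing, and it is jointly lower semicontinuous in total variation.
- $\mathrm D_\alpha(\mathcal N(u,\Sigma)\,\|\,\mathcal N(0,\Sigma))=\frac\alpha2u^\top\Sigma^{-1}u$.
- Let $\xi_t$ be i.i.d. $\mathcal N(0,\varsigma^2I)$. If $\xi'_t$ given its past is $\mathcal N(w_t,\varsigma^2I)$, with $|w_t|\le\bar w_t$ for constants $\bar w_t$, then $\mathrm D_\alpha(\xi'\|\xi)\le\alpha\sum_t\bar w_t^2/(2\varsigma^2)$.

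### B. Noisy Momentum Methods

Fix $0\le\mu<M$. A loss $\ell(x,s)$ is *admissible* if it is $\mu$-strongly convex and $M$-smooth in $x\in\mathbb R^d$, and $|\nabla\ell(x,s)-\nabla\ell(x,s')|\le\Delta$ for all $x$ and all records $s,s'$. This is the gradient-sensitivity setting of [4], [5], [7].

A *schedule* is a sequence of batches $B_0,\dots,B_{T-1}$ of size $b$. With noise multiplier $\sigma$, a *$k$-step method* computes

$$
\begin{aligned}
g_t&=\frac1b\sum_{i\in B_t}\nabla\ell(x_t,s_i)+\xi_t,\qquad \xi_t\sim\mathcal N\big(0,(\sigma\Delta/b)^2I\big),\\
x_{t+1}&=\sum_{j=0}^{k-1}\big(a_jx_{t-j}-\eta_jg_{t-j}\big),
\end{aligned}\tag{1}
$$

and releases $x_T$. The coefficients are real, $\sum_ja_j=1$ and $\eta_0\ne0$. We set $x_t=0$ for $t\le0$ and $g_t=0$ for $t<0$. Define

$$P(z)=z^k-\sum_ja_jz^{k-1-j},\qquad Q(z)=\sum_j\eta_jz^{k-1-j}.$$

Heavy ball has $P=(z-1)(z-\gamma)$ and $Q=\eta z$. Nesterov's method, written in its query points, has the same $P$ and $Q=\eta((1+\gamma)z-\gamma)$.

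On a quadratic of curvature $a$, the roots of $P+aQ$ govern convergence. Put $\lambda=(M+\mu)/2$ and $r=(M-\mu)/2$. **We assume throughout that all roots of $P+\lambda Q$ lie in the open unit disk**, so the method converges at the middle curvature.

**Definition III.1.** The response and the gain of the method are

$$h(z)=\frac{Q(z)}{P(z)+\lambda Q(z)}=\sum_{j\ge1}h_jz^{-j},\qquad \Gamma=r\max_{|z|=1}|h(z)|.$$

The $h_j$ decay geometrically, and $h_1=\eta_0$. Writing $v_t=g_t-\lambda x_t$, recursion (1) becomes

$$x_t=-\sum_{j=1}^{t}h_jv_{t-j}.\tag{2}$$

Below, $C$ denotes positive constants that depend only on the method, $\mu$ and $M$.

## IV. Theoretical Results

Fix a schedule and a position in the dataset. Suppose that position is used $E\ge1$ times, at steps $T-\tau_1,\dots,T-\tau_E$, where $1\le\tau_1<\dots<\tau_E$. Let $\epsilon^*$ be the supremum of $\mathrm D_\alpha$ between the laws of $x_T$, over dimensions, admissible losses and datasets that differ only there. Composition gives $\epsilon^*\le\alpha E/(2\sigma^2)$.

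**Theorem IV.1.** *For every schedule, $\alpha>1$ and $\sigma>0$:*

1. *If $\Gamma\le1$, then $\displaystyle\epsilon^*\le\frac{C\alpha}{\sigma^2}\sum_{l=1}^E\frac l{\tau_l}$.*
2. *If $\Gamma<1$, then $\displaystyle\epsilon^*\le\frac{C\alpha}{\sigma^2}\rho^{2\tau_1}$, where $\rho<1$ depends only on the method, $\mu$ and $M$.*
3. *If $\Gamma>1$, then $\displaystyle\epsilon^*\ge\frac{\alpha E}{C\sigma^2}$.*

For a record used once, part 1 gives the $1/\tau_1$ decay known for gradient descent [3]. For $E$ cyclic passes over $m$ batches, it replaces the factor $E$ of composition by $O(1+E/m)$. Part 2 is independent of the number of epochs. It can apply only if $\mu>0$, because $h(1)=1/\lambda$. Part 3 says that past the threshold, neither the age of a record nor strong convexity gains more than a constant factor.

The proof views the method as a feedback loop. The loss maps differences in $x$ to differences in $v$ with Lipschitz constant $r$, and (2) maps them back. If the loop gain is at most one, a small shift of the noise drains the difference. Otherwise, suitably rotating Hessians magnify one chosen step above all later noise. A clock lets a single convex loss supply these Hessians.

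We do not treat projection, clipping or time-varying coefficients. The constants in parts 2 and 3 may deteriorate as $\Gamma$ approaches one.

### A. Privacy Below the Threshold

Call positive sequences $(\omega_t,r_t)_{t=0}^T$ a *certificate* if every input $v$ and its output $x$ under (2) satisfy

$$\sum_{t\le N}\omega_tr_t^2|x_t|^2\le\sum_{t<N}\omega_t|v_t|^2\qquad\text{for all }N\le T.\tag{3}$$

**Lemma IV.2.** *Given a certificate with $r_t\le r$, let $I$ be the set of steps that use the record, and let*

$$L_t=\frac1{r_t}\sum_{t'\in I,\ t'<t}\sqrt{\omega_{t'}/\omega_t}.$$

*Then*

$$\epsilon^*\le\frac\alpha{\sigma^2}\Big(\sum_{t<T}(r-r_t)^2L_t^2+\frac{L_T^2}{\eta_0^2}\Big).$$

The shift behind this lemma cancels only a fraction of the feedback, reducing its Lipschitz constant from $r$ to $r_t$. The next lemma shows that a small fraction suffices.

**Lemma IV.3.** *If $\Gamma<1$, then $\omega_t=\rho^{-2t}$, $r_t=r$ is a certificate for some $\rho<1$. If $\Gamma\le1$, there is a certificate that satisfies, with $j=T+1-t$,*

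$$C^{-1}j^{-3}\le\omega_t\le2j^{-3},\qquad r/\sqrt2\le r_t\le r,\qquad r-r_t\le C/j.$$

Appendix A proves both lemmas and deduces parts 1 and 2.

### B. Privacy Above the Threshold

We first preserve the input of one step, using two coordinates and time-dependent Hessians.

**Lemma IV.4.** *If $\Gamma>1$, there is $r_*<r$ with the following property. For all $1\le\tau\le T$, there are symmetric $2\times2$ matrices $A_0,\dots,A_{T-1}$ of norm at most $r_*$ and vectors $p_1,\dots,p_T\in\mathbb R^2$ with*

$$0<\sum_j|p_j|^2\le C|p_\tau|^2,$$

*such that, whenever (2) holds with $v_t=A_tx_t+e_t$, the first coordinate of $x_T$ equals $-\sum_j\langle p_j,e_{T-j}\rangle$.*

We give each step its own pair of coordinates. One more coordinate travels toward a distant optimum, as in [1], and its position tells the loss which Hessian to present.

**Lemma IV.5.** *Let $\Gamma>1$. For all $T,b,\sigma,\Delta$ and $\delta>0$, there are an admissible loss on $\mathbb R^{2T+1}$, with records in $[0,1]$, and a linear map $\Pi$ such that the following holds. For every dataset and schedule, $\Pi x_T$ is within total variation $\delta$ of*

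$$\Big(\sum_{i\in B_t}s_i+N_t\Big)_{t=0}^{T-1}.$$

*The $N_t$ are independent centered Gaussians. Their variances lie in $(0,C\sigma^2]$ and do not depend on the dataset, the schedule or $\delta$. All the functions $\ell(\cdot,s)$ have the same minimizer.*

Thus exact minimization would reveal nothing, while the interim iterate reveals every noisy batch sum. The loss does not depend on the schedule, so the lemma also covers shuffling and random sampling of fixed-size batches. Appendix B proves both lemmas and deduces part 3.

### C. Regression Without a Clock

Lemma IV.5 uses a growing dimension, large shared gradients and a very distant optimum. Unbounded leakage needs none of these when the data are visited cyclically. Consider regularized Huber regression in $\mathbb R^2$:

$$\ell(x,(W,y))=\frac\mu2|x|^2+\operatorname{hub}(|Wx-y|),\qquad \|W\|^2\le M-\mu.\tag{4}$$

Here $\operatorname{hub}(u)=u^2/2$ up to $u=\theta:=\Delta/(2\sqrt M)$, and it continues linearly with slope $\theta$. The data term is convex and $\Delta/2$-Lipschitz, so the loss is admissible.

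**Theorem IV.6.** *Let $\mu>0$. Consider a two-step method with $\Gamma>1$ such that the roots of $P+aQ$ lie in the open unit disk for all $a\in[\mu,M]$. There is $m$ such that, for every $b$, there are neighbouring datasets of size $mb$ for (4) with the following property. If $\delta\in(0,1)$, $E\ge C$ and*

$$b\ge C\big(E+\sigma\sqrt{E\ln(E/\delta)}\big),$$

*then the outputs after $E$ cyclic passes are within total variation $\delta$ of two Gaussians with equal covariance and divergence at least $\alpha E/(C\sigma^2)$. On the first dataset, training starts at the minimizer.*

Each pass adds the same lag, so the means separate at rate $E$ while the width grows only as $\sqrt E$. Hence, however large $\sigma$ is, some $E$ and $b$ make the two outputs almost perfectly distinguishable. The proof is in Appendix C.

## V. Consequences for Standard Methods

**Corollary V.1.** *Let $\mu=0$, $\eta>0$ and $0\le\gamma<1$. Then $\Gamma\le1$ exactly when*

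$$\eta M\le\frac{2(1-\gamma)^2}{1+\gamma}\quad\text{(heavy ball)},\qquad \eta M\le\frac{2(1-\gamma)^2}{1-\gamma+2\gamma^2}\quad\text{(Nesterov)}.$$

At $\gamma=0$, both reduce to the usual condition $\eta\le2/M$. At $\gamma=0.9$, heavy ball amplifies privacy only for $\eta M\le1/95$, although it converges on quadratics for all $\eta M<3.8$. Nesterov's method with $\eta=1/M$ amplifies privacy exactly when $\gamma\le1/3$.

A longer memory cannot reconcile amplification with acceleration.

**Corollary V.2.** *Let $\mu>0$ and $\Gamma\le1$. If the roots of $P+aQ$ have modulus at most $\rho\in(0,1)$ for all $a\in[\mu,M]$, then*

$$\rho\ge\frac{M-4\mu}{M+4\mu}.$$

Gradient descent attains $(M-\mu)/(M+\mu)$. Every method with the accelerated rate $1-\Omega(\sqrt{\mu/M})$ therefore falls under part 3 of Theorem IV.1 once $M/\mu$ is large. Appendix D proves both corollaries.

## Appendix A: Privacy Below the Threshold

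**Proof of Theorem IV.1, parts 1 and 2.** With the first certificate of Lemma IV.3, only the last term of Lemma IV.2 remains. Since $L_T=r^{-1}\sum_l\rho^{\tau_l}\le C\rho^{\tau_1}$, part 2 follows.

With the second certificate, and $j=T+1-t$, we have $L_t\le Cj^{3/2}\sum_{l:\tau_l\ge j}\tau_l^{-3/2}$. The term $L_T^2/\eta_0^2$ corresponds to $j=1$. Therefore

$$
\frac{\sigma^2\epsilon^*}\alpha\le C\sum_{j\ge1}j\Big(\sum_{l:\tau_l\ge j}\tau_l^{-3/2}\Big)^2
\le C\sum_{l,l'}\frac{\min(\tau_l,\tau_{l'})^2}{(\tau_l\tau_{l'})^{3/2}}
\le C\sum_{l,l'}\frac1{\max(\tau_l,\tau_{l'})}.
$$

The last sum equals $\sum_l(2l-1)/\tau_l$, which gives part 1. ∎

**Proof of Lemma IV.2.** Let $f_t,f'_t$ be the batch losses of the two datasets. Run $x$ on the first with noise $\xi_t$, and $x'$ on the second with noise $\xi'_t=\xi_t+w_t$. Put

$$d_t=x_t-x'_t,\qquad u_t=\nabla f_t(x_t)-\nabla f_t(x'_t)-\lambda d_t,\qquad e_t=\nabla f_t(x'_t)-\nabla f'_t(x'_t).$$

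Admissibility gives $|u_t|\le r|d_t|$ and $|e_t|\le(\Delta/b)\mathbf 1\{t\in I\}$. Choose $w_t=(1-r_t/r)u_t$. Then $d$ is the output of (2) for the input $(r_t/r)u_t+e_t$. On each sample path, write this input as $K_td_t+e_t$ with matrices $\|K_t\|\le r_t$.

With these matrices held fixed, $d$ is linear in $e$. Consider the contribution of a single $e_{t'}$. Its output vanishes up to time $t'$. Its input is $e_{t'}$ at time $t'$, and at each later time $t$ has norm at most $r_t$ times that of the output. Cancelling the intermediate terms in (3) bounds the output at time $N>t'$ by $r_N^{-1}\sqrt{\omega_{t'}/\omega_N}\,|e_{t'}|$. Summing the contributions gives $|d_t|\le(\Delta/b)L_t$.

The vector $d_T$ does not depend on $\xi_{T-1}$. Add $-d_T/\eta_0$ to the last shift $w_{T-1}$, which makes $x'_T=x_T$. The shifts now have deterministic bounds whose squares sum to at most

$$2(\Delta/b)^2\Big(\sum_{t<T}(r-r_t)^2L_t^2+L_T^2/\eta_0^2\Big).$$

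Each $w_t$ is a function of $\xi_{<t}$, and hence, by induction, of $\xi'_{<t}$. So the third fact of Section III-A bounds $\mathrm D_\alpha(\xi'\|\xi)$ by the claimed quantity. Running the method on the second dataset maps $\xi'$ to the first dataset's output, and $\xi$ to the second dataset's output. Post-processing finishes the proof. ∎

**Proof of Lemma IV.3.** Suppose $h$ has no pole in $|z|\ge\rho$, and let $G(\rho)=\max_{|z|=\rho}|h(z)|$. Setting $v_t=0$ for $t\ge N$ leaves $x_0,\dots,x_N$ unchanged. Parseval's identity on $|z|=\rho$ then gives

$$\sum_{t\le N}\rho^{-2t}|x_t|^2\le G(\rho)^2\sum_{t<N}\rho^{-2t}|v_t|^2.\tag{5}$$

If $\Gamma<1$, continuity provides $\rho<1$ with $rG(\rho)\le1$, proving the first claim.

Now let $\Gamma\le1$. As $h$ is Lipschitz near the unit circle, there are $K,\beta_0>0$ with $K\beta_0\le1/2$ such that $h$ has no pole in $|z|\ge e^{-\beta_0/2}$ and

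$$G(e^{-\beta/2})^{-2}\ge r^2(1-K\beta)\qquad(0\le\beta\le\beta_0).$$

Apply (5) with $\rho=e^{-\beta/2}$, multiply by $G(\rho)^{-2}\beta^2e^{-\beta(T+1)}$, and integrate over $[0,\beta_0]$. This yields (3) with

$$\omega_t=\int_0^{\beta_0}\beta^2e^{-\beta j}\,d\beta,\qquad r_t^2=r^2(1-Km_t),\qquad m_t=\frac1{\omega_t}\int_0^{\beta_0}\beta^3e^{-\beta j}\,d\beta.$$

Since $j\ge1$, we have $C^{-1}j^{-3}\le\omega_t\le2j^{-3}$ and $m_t\le\min(\beta_0,C/j)$. The bounds on $r_t$ follow. ∎

## Appendix B: Privacy Above the Threshold

**Proof of Theorem IV.1, part 3.** In Lemma IV.5, change the record from $0$ to $1$. The two limiting Gaussians have the same diagonal covariance, and their means differ by one in $E$ coordinates. Their divergence is at least $\alpha E/(2C\sigma^2)$. Let $\delta\to0$, and use post-processing and lower semicontinuity. ∎

**Proof of Lemma IV.4.** Identify $\mathbb R^2$ with $\mathbb C$. For complex numbers $\kappa_i$ to be chosen, define

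$$p_j=h_j-\sum_{i=1}^{j-1}h_{j-i}\kappa_ip_i.\tag{6}$$

Let $A_{T-i}w=\kappa_i(p_i/\bar p_i)\bar w$, or $A_{T-i}=0$ if $p_i=0$. This scaled reflection is a symmetric real matrix of norm at most $|\kappa_i|$, and $A_{T-i}p_i=\kappa_ip_i$. Substituting (6) into $\operatorname{Re}x_T=-\sum_j\langle h_j,v_{T-j}\rangle$ and using (2) gives

$$\operatorname{Re}x_T=-\sum_j\langle p_j,v_{T-j}\rangle+\sum_i\langle A_{T-i}p_i,x_{T-i}\rangle=-\sum_j\langle p_j,e_{T-j}\rangle.$$

*A growing sequence.* As $\Gamma>1$, some $z_0$ with $|z_0|>1$ has $r|h(z_0)|>1$. Put $\kappa=-1/h(z_0)$ and $r_*=|\kappa|<r$. Let $p^*$ solve (6) with every $\kappa_i=\kappa$, and set $p^*_j=0$ for $j\le0$. Its generating function is

$$\frac h{1+\kappa h}=\frac Q{P+(\lambda+\kappa)Q},$$

which has a pole at $z_0$. For $j\ge k$, the vector $(p^*_{j-k+1},\dots,p^*_j)$ evolves by a fixed companion matrix. By the Jordan form, there are $\varrho\ge|z_0|>1$ and an integer $q\ge0$ such that $U_j=j^q\varrho^j$ satisfies

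$$C^{-1}U_j\le\max_{j-k<i\le j}|p^*_i|\le CU_j.\tag{7}$$

This holds for every $j\ge1$. Indeed, $p^*_1=\eta_0\ne0$, and a later window of zeros would make the sequence vanish from then on.

*A peak at $\tau$.* Let $j_0\in(\tau-k,\tau]$ attain the maximum in (7) for $j=\tau$. Choose the gains as follows.

- For $i<j_0$, take $\kappa_i=\kappa$. Then $p_i=p_i^*$ for $i\le j_0$.
- For $j_0\le i<\tau$, take $\kappa_i=\pm\kappa$ so that $|p_{i+1}|\ge|\eta_0\kappa||p_i|$. One sign works, since the two candidate values of $p_{i+1}$ differ by $2\eta_0\kappa p_i$.
- For $i\ge\tau$, take $\kappa_i=0$.

The middle phase has fewer than $k$ steps, so $|p_\tau|\ge U_\tau/C$. By (7) and $\varrho>1$, we have $1+\sum_{i\le j_0}|p_i|\le CU_\tau$. By (6), each middle step multiplies this partial sum by at most a constant. Finally, (6) gives

$$\sum_j|p_j|\le\Big(\sum_j|h_j|\Big)\Big(1+r\sum_{i<\tau}|p_i|\Big)\le CU_\tau\le C|p_\tau|,$$

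which implies the claim. ∎

**Proof of Lemma IV.5.** *An ideal run.* Split $x\in\mathbb R^{2T}$ into planes numbered $0,\dots,T-1$. In plane $t$, use Lemma IV.4 with $\tau=T-t$, and call its vectors $p^{(t)}_j$. Let $\mathbf A_t$ be the block-diagonal matrix formed from the step-$t$ matrices of all planes. Let $\nu_t$ be the unit vector in plane $t$ along $p^{(t)}_{T-t}$.

Suppose a record $s$ has gradient $\lambda x+\mathbf A_tx+\frac\Delta2s\nu_t$ at step $t$. Then the first coordinate of plane $t$ at time $T$ is

$$-\frac\Delta{2b}\big|p^{(t)}_{T-t}\big|\sum_{i\in B_t}s_i-\sum_j\big\langle p^{(t)}_j,\xi^{(t)}_{T-j}\big\rangle,$$

where $\xi^{(t)}$ is the noise in that plane. Let $\Pi$ extract these coordinates and normalize the coefficient of each batch sum to one. The resulting noises are independent, with variances $4\sigma^2\sum_j|p^{(t)}_j|^2/|p^{(t)}_{T-t}|^2\le C\sigma^2$.

*The clock.* Add a coordinate $y$ with loss $\frac{\lambda_0}2(y-c)^2$. Its run is $c\,y^\circ_t$ plus centered Gaussian noise whose law does not depend on $c$. By (1), $1-y^\circ_t$ is a polynomial in $\lambda_0$ with leading term $(-\eta_0\lambda_0)^t$. We can therefore fix $\lambda_0\in(\mu,M)$ such that $y^\circ_0,\dots,y^\circ_{T-1}$ and $1$ are all distinct. Choose smooth $\chi_t:\mathbb R\to[0,1]$, equal to one near $y^\circ_t$, with disjoint compact supports that exclude $1$.

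*The loss.* Fix $\varepsilon\in(0,1/2]$ with $r_*(1+3\varepsilon)<r$. Take a smooth, compactly supported $\psi:\mathbb R^{2T}\to[0,1]$ that equals one on the unit ball and satisfies $|x||\nabla\psi|\le\varepsilon$ and $|x|^2\|\nabla^2\psi\|\le\varepsilon$. A smooth step function of $\varepsilon'\ln|x|$, with $\varepsilon'$ small, has these properties. Define

$$\ell((x,y),s)=\frac\lambda2|x|^2+\frac{\lambda_0}2(y-c)^2+\sum_t\chi_t\Big(\frac yc\Big)\psi\Big(\frac xR\Big)\Big(\frac12x^\top\mathbf A_tx+\frac\Delta2s\langle\nu_t,x\rangle\Big).$$

At most one summand is nonzero at any point. Its Hessian in $x$ has norm at most $r_*(1+3\varepsilon)+3\varepsilon\Delta/(2R)$. Changing $s$ changes its gradient in $x$ by at most $(1+\varepsilon)\Delta/2\le3\Delta/4$.

First choose $R$ so large that this Hessian bound is below $r$, and that the ideal $x$-run stays in $|x|<R$ with probability at least $1-\delta/2$. One $R$ serves all datasets and schedules, since batch averages lie in $[0,1]$.

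Then let $c$ grow. All first and second derivatives of the sum that involve $y$ are uniformly $O(1/c)$. For large $c$, the full Hessian has its spectrum in $(\mu,M)$ and the gradient sensitivity is at most $\Delta$, so $\ell$ is admissible. Its minimizer is $(0,c)$ for every $s$.

For large $c$, with probability at least $1-\delta/2$, the ideal $y_t/c$ also lies in the interior of $\{\chi_t=1\}$ for every $t<T$. On both events, induction on $t$ shows that the true and ideal runs, driven by the same noise, coincide. ∎

## Appendix C: Regression Without a Clock

**Proof of Theorem IV.6.** *Choosing a frequency.* We have $r|h(\pm1)|<1$. Otherwise $a=\lambda-1/h(\pm1)$ would lie in $[\mu,M]$, and $P+aQ$ would vanish at $\pm1$.

On $z=e^{i\phi}$, the expression $(\Gamma/r)^2|P+\lambda Q|^2-|Q|^2$ is a polynomial of degree at most two in $\cos\phi$. It is nonnegative on $[-1,1]$ and positive at the endpoints, so its interior zero is double and unique. Thus $|h|$ attains its maximum on the circle only at one nonreal pair $z_*,\bar z_*$.

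For $z$ on the circle near $z_*$, define

$$F_z(\zeta)=1-\frac{h(z\zeta)h(\bar z\zeta)}{|h(z)|^2},$$

so that $F_z(1)=0$. Since $h(\infty)=0$, Schwarz's lemma gives $|h(w)|\le|h(z_*)|/|w|$ for $|w|\ge1$. Hence $F_{z_*}$ has no zero in $|\zeta|>1$. Also $F_{z_*}(\zeta)\ge1-\zeta^{-2}$ for real $\zeta\ge1$, so the zero at $1$ is simple.

Any other zero on the circle requires $z_*\zeta$ and $\bar z_*\zeta$ to lie in $\{z_*,\bar z_*\}$. This forces $z_*=\pm i$ and $\zeta=-1$. In that case take $z=i$; the function $F_i$ is even, so both of its zeros $\pm1$ are simple.

Otherwise take a root of unity $z$ close to $z_*$. Then $r|h(z)|>1$, and by Hurwitz's theorem the simple zero at $1$ is the only zero of $F_z$ in $|\zeta|\ge1$. In either case, let $m$ be an even multiple of the order of $z$.

*The data.* Put $\kappa=-1/h(z)$ and $A_tw=\kappa z^{2t}\bar w$. These symmetric matrices have period $m$ and norm $|\kappa|<r$. In the first dataset, batch $t$ consists of $b$ copies of $(W_t,0)$, where $W_t=(rI+A_t)^{1/2}$. The origin minimizes all these losses. In the second dataset, one record of a batch $t_0\in\{0,1\}$ has a label $y$ of norm $\theta/2$.

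For now, replace $\operatorname{hub}(u)$ by $u^2/2$. Then (2) holds with $v_t=A_tx_t+e_t$. The input $e_t$ is the noise, plus $-W_{t_0}y/b$ whenever the changed record is used.

*The impulse response.* Write $x_t=z^t\tilde x_t$ and $e_t=z^t\tilde e_t$. The system becomes time-invariant:

$$\tilde x_t=-\sum_jh_jz^{-j}\big(\kappa\,\overline{\tilde x_{t-j}}+\tilde e_{t-j}\big).$$

Solving this together with its conjugate, an impulse $\tilde e_0=e$ gives

$$\sum_t\tilde x_t\zeta^{-t}=\frac{\kappa h(z\zeta)h(\bar z\zeta)\,\bar e-h(z\zeta)\,e}{F_z(\zeta)}.$$

All poles lie in the open unit disk, except possibly simple poles at $\pm1$. Every impulse response is therefore bounded by $C|e|$. At $\zeta=1$, the numerator equals $-2\operatorname{Re}(h(z)e)$. So if $h(z)e$ is real and positive, the response after $j$ steps is

$$|e|\big(c_1+c_2(-1)^j+O(q^j)\big),\qquad c_1\ne0,\quad 0<q<1.$$

*Lag and width.* Choose $t_0$ with $c_1+c_2(-1)^{t_0}\ne0$. As $W_{t_0}$ is invertible, we can direct $y$ so that $e=-z^{-t_0}W_{t_0}y/b$ makes $h(z)e$ positive. Then $|e|\ge\Delta/(Cb)$, and the same impulse recurs in every pass.

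At $T=mE$ with $E\ge C$, the two means therefore differ by at least $E\Delta/(Cb)$. The common covariance is nonsingular and has norm at most $CE(\sigma\Delta/b)^2$. The divergence is thus at least $\alpha E/(C\sigma^2)$.

*Returning to the Huber loss.* The Huber and quadratic runs agree as long as $|x_t|\le\Delta/(4M)$, since all residuals are then at most $\theta$. By a Gaussian tail bound and a union bound, each quadratic run satisfies

$$\max_{t\le T}|x_t|\le\frac{C\Delta}b\big(E+\sigma\sqrt{E\ln(E/\delta)}\big)$$

with probability at least $1-\delta$. The assumption on $b$ completes the proof. ∎

## Appendix D: Standard Methods

Since $|P+\lambda Q|^2-r^2|Q|^2=\operatorname{Re}\big[(P+\mu Q)\overline{(P+MQ)}\big]$, we have

$$\Gamma\le1\iff\operatorname{Re}\big[(P+\mu Q)\overline{(P+MQ)}\big]\ge0\ \text{ on }|z|=1.\tag{8}$$

**Proof of Corollary V.1.** For $\mu=0$, condition (8) reads $|P|^2+M\operatorname{Re}(P\bar Q)\ge0$. With $z=e^{i\phi}$ and $u=1-\cos\phi\in[0,2]$, we have $|P|^2=2u\big((1-\gamma)^2+2\gamma u\big)$ and

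$$\operatorname{Re}(P\bar Q)=\begin{cases}-\eta u(1+\gamma)&\text{for heavy ball},\\-\eta u(1-\gamma+2\gamma^2+2\gamma u)&\text{for Nesterov}.\end{cases}$$

For $u>0$, each case gives an upper bound on $\eta M$ that is nondecreasing in $u$. For Nesterov's method, this uses $(1-\gamma)^2\le1-\gamma+2\gamma^2$. Letting $u\downarrow0$ gives the two thresholds. ∎

**Proof of Corollary V.2.** Let $\Phi(\zeta)$ be $(P+\mu Q)/(P+MQ)$ evaluated at $z=1/\zeta$. It is analytic on $|\zeta|<1/\rho$ and real on the real axis, with $\Phi(0)=1$ and $\Phi(1)=\mu/M$. By (8), it has nonnegative real part on the unit disk. Harnack's inequality gives

$$\Phi(\rho)\ge\frac{1-\rho}{1+\rho}.$$

On the larger disk, $\Phi$ omits $(-\infty,0]$. Indeed, $\Phi(\zeta)=-t$ with $t\ge0$ would make $1/\zeta$ a root of $P+aQ$ for $a=(\mu+tM)/(1+t)$. Hence $\operatorname{Re}\sqrt\Phi$ is positive and harmonic on $|\zeta|<1/\rho$. Harnack's inequality between the points $\rho$ and $1$ of this disk gives

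$$\sqrt{\frac{\Phi(\rho)}{\Phi(1)}}\le\frac{1+\rho}{1-\rho}\cdot\frac{1-\rho^2}{1+\rho^2}\le2.$$

Combining the two bounds, $(1-\rho)/(1+\rho)\le4\mu/M$, which is the claim. ∎
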